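\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{example}{Example}

\title{A Short Proof of Local Quadratic Convergence for \\ Stochastic Gradient Descent with Adaptive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic convergence is usually associated with methods that use second order information. Radhakrishnan, Belkin, and Uhler showed that, for matrix inversion, stochastic gradient descent attains it locally with the adaptive step size $W^TW$. We give a simpler proof of their theorem, consisting of one identity for the residual and one weighted sum that never increases. The proof applies to any epoch that uses every example, and it yields a sharp bound whose constants depend on neither the matrix nor the order of the examples.
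\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is attractive because each step touches a single example, but its standard convergence guarantees are linear at best. It is therefore useful to understand the cases in which an adaptive step size does better. One such case was found by \citet{RBU}. If SGD is applied to the loss $\frac12\|I-WX\|_F^2$ with the right-multiplicative step size $W^TW$, and each epoch uses every example, then the iterates converge quadratically to $X^{-1}$ from any nearby starting point.

In this work, we give a short, self-contained proof of that theorem. The first step is to follow the residual $I-WX$ in place of the parameter error $W-X^{-1}$. The scalar example of \citet{RBU} already shows what is gained.

\begin{example}[Number Inversion]
For $x\neq0$, a gradient step on $\frac12(1-wx)^2$ with step size $w^2$ gives $w^+=w+w^2x(1-wx)$. In terms of the residual $r=1-wx$, this reads
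\begin{align*}
r^+ = r-r(1-r)^2 = r(2r-r^2).
\end{align*}
The number $x$ has disappeared, and a residual of size $\varepsilon$ becomes one of size at most $2\varepsilon^2+\varepsilon^3$.
\end{example}

We show that a whole epoch of SGD obeys this same bound in every dimension. Section~\ref{sec:related} reviews the original proof and the ideas that we borrow. Section~\ref{sec:gd} derives the residual identity, which settles the full batch case. Section~\ref{sec:sgd} contains the main theorem, Section~\ref{sec:sharp} shows that it is sharp, and Section~\ref{sec:discussion} closes with a discussion. The complete proof of the main theorem is equation~\eqref{eq:residual} together with Appendix~\ref{app:sgd}.

\section{Related Work}
\label{sec:related}

The algorithm and its local quadratic convergence are due to \citet[Theorems 1 and 2]{RBU}, and theirs is the only earlier proof we know. They expand each update around $X^{-1}$ and follow the linear term through an epoch, which produces a product of $n$ matrices. They then show that this product is zero, by checking that certain rank-one matrices annihilate one another and sum to the identity. The higher order terms accumulated over the epoch are left implicit. Our proof forms no product over the epoch and leaves no remainder to estimate.

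Measuring an approximate inverse by its residual is classical. The iteration of \citet{Schulz}, which is Newton's method for this problem, squares the residual at each step. \citet{ChowSaad} use the current approximate inverse to precondition its own updates, and they also obtain quadratic convergence by studying the residual.

Our treatment of an epoch draws on relaxation methods for linear systems. The push algorithm for PageRank \citep{ACL, BoldiVigna} erases one entry of a residual and spreads a smaller amount over the entries, so that the $\ell_1$ norm falls. \citet{FrommerSzyld} use weighted $\ell_1$ norms of the residual to analyze randomized and greedy Gauss--Seidel iterations. The principle that a contraction is gained once every coordinate has been updated, in any order, goes back at least to \citet{ChazanMiranker}, and our weights are an $\ell_1$ counterpart of the usual maximum norm argument for it. These results concern a fixed system and give linear rates. What we add is the observation that adaptive SGD is a relaxation of this kind whose contraction factor is proportional to its own residual. None of the cited results is used in our proofs.

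\section{Gradient Descent with Adaptive Step Size}
\label{sec:gd}

Throughout, $X\in\mathbb{R}^{n\times n}$ is invertible, $e_i$ is the $i$th standard basis vector, and the $i$th example is the pair $(X_i,e_i)$ with $X_i=Xe_i$. For a matrix or vector $M$, we write $\|M\|$ for the \emph{sum of the absolute values of its entries}. This norm satisfies $\|MN\|\le\|M\|\|N\|$ and $\|M^T\|=\|M\|$.

A step of SGD on example $i$ with step size $W^TW$ is
\begin{align}
\label{eq:sgd}
W^+=W+(e_i-WX_i)X_i^T\,W^TW.
\end{align}
With $R=I-WX$ and $P=e_ie_i^T$, this is $W^+=W+RPX^TW^TW$. Full batch gradient descent is the same update with $P=I$. Multiplying on the right by $X$ and using $WX=I-R$ gives $R^+=R-RP(I-R)^T(I-R)$, that is,
\begin{align}
\label{eq:residual}
\boxed{\;R^+=R(I-P)+RPE,\qquad E=R+R^T-R^TR.\;}
\end{align}
In the full batch case the first term vanishes, and we recover Theorem~1 of \citet{RBU} in the following form (proof in Appendix~\ref{app:gd}).

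\begin{theorem}
\label{thm:gd}
Each step of full batch gradient descent with step size $W^TW$ satisfies $\|R^+\|\le2\|R\|^2+\|R\|^3$.
\end{theorem}

\section{SGD with Adaptive Step Size}
\label{sec:sgd}

We now turn to the main theorem. By an \emph{epoch} we mean any finite block of consecutive steps in which every example is used at least once. The order is arbitrary and may change between epochs. In particular, the result holds for every outcome of the random reshuffling used by \citet{RBU}.

\begin{theorem}
\label{thm:sgd}
Let $\varepsilon_k$ be the value of $\|I-WX\|$ after $k$ epochs of the update \eqref{eq:sgd}, and let $\rho=\sqrt2-1$. If $\varepsilon_0<\rho$, then for all $k\ge0$,
\begin{align*}
\varepsilon_{k+1}\le2\varepsilon_k^2+\varepsilon_k^3
\qquad\text{and}\qquad
\varepsilon_k\le\rho\,(\varepsilon_0/\rho)^{2^k}.
\end{align*}
Moreover, $\|I-WX\|\le\varepsilon_k$ throughout epoch $k+1$.
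\end{theorem}

The proof is given in Appendix~\ref{app:sgd}.

\textbf{Intuition for the Proof.} By \eqref{eq:residual}, a step erases one column of the residual and puts back at most $\|E\|$ times the amount erased. If $\|E\|\le q\le1$, then a column still waiting for its turn can contribute at most a fraction $q$ of its norm to the final residual. We therefore count it at that fraction from the start. The resulting sum never increases, and this fact also keeps $\|E\|\le q$.

A change of norm turns Theorem~\ref{thm:sgd} into a statement about the parameter error (proof in Appendix~\ref{app:error}).

\begin{prop}
\label{prop:error}
Let $U_k$ be the value of $W-X^{-1}$ after $k$ epochs, and let $\sigma_1$ and $\sigma_n$ be the largest and smallest singular values of $X$. If $\|U_0\|_F<\rho/(n\sigma_1)$, then $U_k\to0$ and, for all $k\ge0$,
\begin{align*}
\|U_{k+1}\|_F\le\frac{n^2\sigma_1^2}{\rho\,\sigma_n}\,\|U_k\|_F^2.
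\end{align*}
\end{prop}

This is Theorem~2 of \citet{RBU} with an explicit neighborhood and constant. Squaring it gives their Proposition~2.\footnote{That proposition bounds $\|U_{k+1}\|_F^2$ by $C_1\|U_k\|_F^4+C_2\|U_k\|_F^6$. It has to be read locally, which is how it is used. Indeed, let $n=2$ and $X=I$, and let both columns of $W$ equal $se_1$. The step on example~1 turns both columns into $be_1$ with $b=s+s^2-s^3$. The step on example~2 then turns both into $be_1+b^2(e_2-be_1)$, whose norm grows like $s^9$.}

\textbf{Remarks.} Identity \eqref{eq:residual} also explains the cancellation in the original proof. Each step erases one column of $R$ up to an error $O(\|R\|^2)$, so one pass through the $n$ examples erases all of $R$ up to an error of that order. The $n$ matrices multiplied by \citet{RBU} are these erasures in another basis, namely $X(I-e_ie_i^T)X^{-1}$. Adding up the errors step by step would give constants that grow with the length of the epoch, which the weighted sum avoids.

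\section{Can the Bound Be Improved?}
\label{sec:sharp}

Given how little the proof uses, one might expect it to lose something. A single family of starting points shows that neither the bound nor the condition on the epoch can be improved (proof in Appendix~\ref{app:sharp}).

\begin{theorem}
\label{thm:sharp}
Fix an index $j$ and $\varepsilon>0$, and start from $W=(I+\varepsilon e_je_j^T)X^{-1}$, so that $\|R\|=\varepsilon$. Any sequence of steps that omits example $j$ leaves $W$ unchanged. Any finite sequence that uses example $j$ exactly once ends with $\|R\|=2\varepsilon^2+\varepsilon^3$.
\end{theorem}

\textbf{Remarks.} Since $2\rho^2+\rho^3=\rho$, the radius $\rho$ is the largest within which every epoch reduces $\|R\|$ for every nonzero residual. The iteration may still converge from points farther away.

\citet[Section 4]{RBU} remark that the quadratic rate requires all examples to be used equally often in an epoch. Theorems~\ref{thm:sgd} and~\ref{thm:sharp} show that the exact requirement is weaker: no example may be omitted. Thus independent uniform sampling also converges quadratically per epoch, provided that an epoch is ended only when all examples have appeared. By the coupon collector formula, this takes $n(1+\frac12+\dots+\frac1n)$ steps on average.

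\section{Discussion}
\label{sec:discussion}

We have shown that adaptive SGD acts on the residual by erasing one column at a time, and that its local quadratic convergence follows from the monotonicity of one weighted sum. In the entrywise $\ell_1$ norm, the worst case for an epoch is exactly the worst case for one step of scalar inversion.

This norm can be up to $n$ times the Frobenius norm, which accounts for the factors of $n$ in Proposition~\ref{prop:error}. Our neighborhood also does not reach the starting points, such as $0.5X^{-1}$, from which \citet{RBU} observe convergence in experiments. A natural next question is whether an equally short argument can describe this larger region.

\appendix

\section{Proof of Theorem 1}
\label{app:gd}
\begin{proof}
Setting $P=I$ in \eqref{eq:residual} gives $R^+=RE$, and $\|E\|\le2\|R\|+\|R\|^2$.
\end{proof}

\section{Proof of Theorem 2}
\label{app:sgd}
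\begin{proof}
Consider an epoch that starts with $\|R\|=\varepsilon<\rho$. A zero residual stays zero, so assume $\varepsilon>0$. Then $q=2\varepsilon+\varepsilon^2$ lies in $(0,1)$. Write $r_j$ for the $j$th column of the current residual, and set
\begin{align*}
\Phi=\sum_{j=1}^n c_j\|r_j\|,\qquad
c_j=\begin{cases}1&\text{if example $j$ has already been used in this epoch,}\\ q&\text{otherwise.}\end{cases}
\end{align*}
We claim that $\Phi\le q\varepsilon$ throughout the epoch. At the start, equality holds. Suppose that the claim holds just before a step on example $i$. Every weight is at least $q$, so $\|R\|\le\Phi/q\le\varepsilon$, and hence $\|E\|\le q$. By \eqref{eq:residual}, the step sets column $i$ of $R$ to zero and then adds the matrix $r_ie_i^TE$. No weight exceeds $1$ and only $c_i$ can change, so
\begin{align*}
\Phi^+\;\le\;\sum_{j\ne i}c_j\|r_j\|+\|r_ie_i^TE\|\;\le\;\sum_{j\ne i}c_j\|r_j\|+q\|r_i\|\;\le\;\Phi.
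\end{align*}
This proves the claim, and with it $\|R\|\le\varepsilon$ throughout the epoch. At the end every weight equals $1$, so $\|R\|=\Phi\le q\varepsilon=2\varepsilon^2+\varepsilon^3$.

Since $q\varepsilon<\rho$, the argument applies to each epoch in turn. Finally, $2+\varepsilon_k\le2+\rho=1/\rho$ gives $\varepsilon_{k+1}/\rho\le(\varepsilon_k/\rho)^2$, and the second bound follows.
\end{proof}

\section{Proof of Proposition 1}
\label{app:error}
\begin{proof}
The residual after $k$ epochs is $-U_kX$, and $\|M\|_F\le\|M\|\le n\|M\|_F$ for every $n\times n$ matrix $M$. Hence
\begin{align*}
\sigma_n\|U_k\|_F\le\varepsilon_k\le n\sigma_1\|U_k\|_F.
\end{align*}
In particular $\varepsilon_0<\rho$, so Theorem~\ref{thm:sgd} gives $\varepsilon_k\to0$ and $\varepsilon_{k+1}\le\varepsilon_k^2/\rho$. Combining these with the displayed inequalities proves both assertions.
\end{proof}

\section{Proof of Theorem 3}
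\label{app:sharp}
\begin{proof}
Suppose that $R=\delta e_je_j^T$ for some real $\delta$. For $i\ne j$ we have $e_i-WX_i=Re_i=0$, so a step on example $i$ does not move $W$. By \eqref{eq:residual}, a step on example $j$ gives $R^+=(2\delta^2-\delta^3)e_je_j^T$, which has the same form. The given starting point has $\delta=-\varepsilon$, and both assertions follow.
\end{proof}

\end{document}
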